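# Square-Root Iteration Lower Bounds for Index-Free Newton-Type Methods in Least Squares Covariance Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-type methods usually calibrate a correlation matrix in very few iterations. We prove that this cannot be guaranteed for any *index-free* method. Such a method works in exact arithmetic on arrays with a bounded number of indices, and uses neither the numbering of the rows nor random vectors. Its iterations may contain spectral decompositions, exact Newton solves and arbitrary line searches. Smoothing Newton, semismooth Newton and interior point methods with their usual deterministic starting points are examples. For every δ > 0, there are problems of order n, with prescribed zero correlations and polynomially bounded integer data, on which these methods need $n^{1/2-\delta}$ iterations to reach entrywise error below 1 − δ. On some nearest correlation matrix problems with entries in [−1, 1], they need $n^{\Omega(1)}$ iterations and also $\kappa^{1/2-\delta}$ iterations, where κ is a condition number of the dual problem. Both exponents 1/2 are optimal in the class. No complexity assumption is used.

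**Key words:** covariance matrix, nearest correlation matrix, smoothing Newton method, iteration complexity.

**AMS subject classifications:** 90C22, 90C25, 90C60

## 1 Introduction

This paper concerns the least squares covariance matrix (LSCM) problem

$$\begin{array}{ll}\min & \frac12\|X-C\|^2\\ \text{s.t.} & X_{ii}=1,\quad i=1,\dots,n,\\ & X_{ij}=0,\quad (i,j)\in\mathcal B,\\ & X\succeq0,\end{array}\tag{1}$$

where $C$ is symmetric with unit diagonal, $\mathcal B$ is a symmetric set of off-diagonal positions, and $\|\cdot\|$ is the Frobenius norm. The identity matrix is strictly feasible, and we denote the unique solution by $\overline X$. The case $\mathcal B=\emptyset$ is Higham's nearest correlation matrix problem [13].

Qi and Sun [19] solved the latter problem by a quadratically convergent semismooth Newton method. Gao and Sun [10] treated general equality and inequality constraints by a smoothing Newton method, which converges quadratically under constraint nondegeneracy. Their experiments include problems of the form (1). Their method never took more than 25 iterations, while gradient methods often took thousands.

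Later work weakened the hypotheses needed for fast local convergence; see, for example, [8]. Global bounds are much larger than the observed counts. For (1), interior point theory gives a bound proportional to $\sqrt n$ [18]. Dai, Diao, Liu and Zhang [5] recently obtained the analogous bound for a smoothing Newton method in symmetric cone programming.

Known lower bounds do not decide whether a better Newton-type method could close this gap. Those of Todd and Ye [21], Deza, Nematollahi and Terlaky [7], and Allamigeon, Benchimol, Gaubert and Joswig [1] concern classes of interior point methods for linear programming. Oracle bounds [17, 2, 22] hide the objective function from the algorithm, whereas a method for (1) sees all the data and computes functions of whole matrices. So, can some arrangement of spectral decompositions, Newton systems and line searches always calibrate a matrix in few iterations?

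We answer this negatively for the index-free methods defined in Section 2. For every δ > 0 we prove the following bounds for reaching entrywise error below 1 − δ. For comparison, the identity matrix already has entrywise error at most 1.

- Problem (1) with integer entries $|C_{ij}|\le n^6$ can require $n^{1/2-\delta}$ iterations (Theorem 4.3). The exponent of the short-step interior point method is therefore optimal in the class.
- The nearest correlation matrix problem with $|C_{ij}|\le1$ can require both $n^{\Omega(1)}$ and $\kappa^{1/2-\delta}$ iterations, with κ defined in (2) (Theorem 5.4). Newton steps therefore do not improve the exponent of the accelerated gradient method, although this problem is always nondegenerate.

The class assumes exact arithmetic. It excludes random starting points and operations that depend on an ordering, such as Gauss–Seidel sweeps.

Our instances consist of layers with a symmetry that is broken only in the first layer. The solution carries this information to the last layer, but one iteration advances it by only $O(\log n)$ layers. This part of the argument adapts ideas from graph identification, due to Cai, Fürer and Immerman [4], Hella [12] and Fürer [9]. Their connections with linear algebra and semidefinite programming are studied in [11, 6].

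The main difficulty is to carry the information with small data, since direct encodings amplify errors exponentially in the number of layers (see [14]). We condition on random values of a low-degree polynomial, an idea of Kalai, Raz and Rothblum [16] that was applied to linear programming in [15]. To reach the exponent 1/2 in n, we use a Hilbert space version of this idea, in which each step loses only the square of an error, together with a special case of Ta-Shma's walk [20].

Section 2 defines the methods and gives the upper bounds. Section 3 develops the general tools. Sections 4 and 5 prove the two lower bounds, and Section 6 concludes.

## 2 Preliminaries on index-free methods

An *array with j indices* is a real function on $\{1,\dots,n\}^j$. We write $\Pi$ for the projection onto the positive semidefinite cone and $\|\cdot\|_2$ for the spectral norm.

**Definition 2.1** Let $k\ge2$. An *index-free program of order k* starts from $C$, $I$ and the indicator matrix of $\mathcal B$. It builds arrays with at most k indices by the following operations.

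(a) *Entrywise operation.* The value at $(i_1,\dots,i_j)$ is a function of the values of finitely many earlier arrays. Each is read at a fixed selection of $i_1,\dots,i_j$, in any order and with repetitions allowed.

(b) *Reduction.* The value at a tuple $u$ is a symmetric function, such as the sum or the maximum, of $A(u,1),\dots,A(u,n)$, where $A$ is an earlier array.

(c) *Matrix polynomial.* Earlier arrays with $2j\le k$ indices are regarded as $n^j\times n^j$ matrices and assembled into a square block matrix with at most n block rows. The result is a block of a polynomial, of any degree, in this matrix.

The *depth* is the length of the longest chain of dependent operations. The number of operations is unrestricted. The program, including all its functions and coefficients, may depend arbitrarily on the instance.

A method is *index-free* if its initialization and each iteration have bounded order and depth. By the last clause of the definition, scalars cost nothing. This covers eigenvalues, step lengths, smoothing parameters and the outcomes of tests.

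**Proposition 2.2** *In exact arithmetic, Algorithm 3.1 of [10] for problem (1), started at $y^0=0$, is index-free of order 4. Its linear systems may be solved exactly, or by any number of BiCGStab steps from zero, with or without the diagonal preconditioner of [10].*

**Proof.** Store the multiplier $y$ as a symmetric matrix supported on the constrained positions. The constraint map $\mathcal A$ and its adjoint then act entrywise. The spectral projectors $E_a$ of $Y=C+\mathcal A^*y$ are polynomials in $Y$. So are the primal iterate $\Pi(Y)$, its smoothed version, and the derivative of the latter in the smoothing parameter.

The derivative in $Y$ is an array
$$\sum_{a,b}\Omega_{ab}\,(E_a)_{ii'}(E_b)_{jj'}$$
with scalar coefficients $\Omega_{ab}$. The preconditioner is formed from $\sum_{a,b}\Omega_{ab}(E_a)_{ii}(E_b)_{jj}$. Hence (a) yields the preconditioned Newton matrix and right-hand side.

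The exact solution and every BiCGStab iterate have the form of a polynomial in that matrix applied to the right-hand side. They are obtained by (c), (a) and two reductions. The line search only selects a scalar. □

The same observations apply to the semismooth Newton method [19], to projected gradient and augmented Lagrangian steps, and to the usual primal-dual interior point directions. For a method with inner Newton iterations, we count the inner iterations.

When $\mathcal B=\emptyset$, the dual problem is to minimize
$$\theta(y)=\tfrac12\|\Pi(C+\operatorname{Diag}y)\|^2-\textstyle\sum_iy_i .$$
This convex function has a 1-Lipschitz gradient and a unique minimizer $\bar y$. A vector $y$ is optimal exactly when $\Pi(C+\operatorname{Diag}y)$ has unit diagonal, and this matrix is then $\overline X$ [19]. Define
$$\kappa(C):=\|C+\operatorname{Diag}\bar y\|_2\ge1.\tag{2}$$
Inequality (3) below explains why this is a condition number.

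**Proposition 2.3** *Let $0<\varepsilon<1/2$. An index-free program of order 4 computes $X$ with $\|X-\overline X\|\le\varepsilon$ in depth*

(i) $O(\sqrt n\log(n/\varepsilon))$ *if $|C_{ij}|\le n^6$ for all $i,j$;*

(ii) $O(\sqrt\kappa\log(n\kappa/\varepsilon))$ *if $\mathcal B=\emptyset$, where $\kappa=\kappa(C)$.*

**Proof.** (i) Minimize $s$ over feasible $X$ with $\|X-C\|^2\le s\le\|I-C\|^2+2$. The logarithmic barrier of this set has parameter $n+2$. The set has diameter $n^{O(1)}$ and contains a relative ball of radius $n^{-O(1)}$ about $(I,\|I-C\|^2+1)$.

The two-phase path-following method [18, Chapter 3] therefore reaches objective error $\varepsilon^2$ in $O(\sqrt n\log(n/\varepsilon))$ Newton steps. After the scalar $s$ is eliminated, each step has order 4 and bounded depth. Finally, $\|X-\overline X\|^2\le\|X-C\|^2-\|\overline X-C\|^2$ for feasible $X$.

(ii) Write $C+\operatorname{Diag}\bar y=\overline X-\overline Z$, where $\overline Z\succeq0$ and $\overline X\,\overline Z=0$. Then $\bar y=-\operatorname{diag}\overline Z\in[-\kappa,0]^n$. Let $\bar y+h$ lie in this box. Put $H=\operatorname{Diag}h$, $a=1/(11\kappa)$ and $X=(I+aH)\overline X(I+aH)$.

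Since $\|H\overline X\|^2\le\kappa\|h\|^2$, we have $\|X-\overline X\|\le3a\sqrt\kappa\|h\|$. The inequality $\frac12\|\Pi(Y)\|^2\ge\langle Y,X\rangle-\frac12\|X\|^2$ now gives
$$\begin{aligned}\theta(\bar y+h)-\theta(\bar y)&\ge\langle H,X-\overline X\rangle-\langle\overline Z,X\rangle-\tfrac12\|X-\overline X\|^2\\&\ge\big(a-a^2\kappa-\tfrac92a^2\kappa\big)\|h\|^2=\frac{\|h\|^2}{22\kappa}.\end{aligned}\tag{3}$$
After j steps on the box, the accelerated projected gradient method has objective error at most $2\|y^0-\bar y\|^2/(j+1)^2$ [3]. By (3), $\lceil14\sqrt\kappa\rceil$ steps halve the distance to $\bar y$. Restarting proves the claim, because $\Pi$ is nonexpansive. □

Both constructions view $\overline X$ as the Gram matrix of unit vectors $q_1,\dots,q_n$. A row $b$ of a matrix $B$ represents the *relation* $\sum_ib_iq_i=0$. Its *residual* is $\|\sum_ib_iq_i\|$.

**Lemma 2.4** *Let $X^0$ be symmetric, and let $X^1$ be a feasible Gram matrix whose vectors satisfy all the relations. For $K>0$, let $C$ be $X^0-KB^TB$ with its diagonal replaced by ones. Then the squared residuals at $\overline X$ sum to at most $\|X^1-X^0\|^2/(2K)$.*

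**Proof.** On the feasible set, the objective differs by a constant from $\frac12\|X-X^0\|^2+K\langle B^TB,X\rangle$. The inner product is the sum of the squared residuals. Compare $\overline X$ with $X^1$. □

## 3 An invariance principle for layered problems

Let $\mathbb F$ be the field with $Q$ elements, where $Q$ is a power of two. Let $d=2^m$ and $V=\mathbb F^d$. A *form* is an element of the dual space $V^*$. A form $\ell$ defines the character $\chi_\ell(x)=(-1)^{\operatorname{Tr}\ell(x)}$, where Tr is the trace from $\mathbb F$ to $\mathbb F_2$. Averages $\mathbb E$ are uniform, and $\mathbb E_{c\in\mathbb F}\chi_{c\ell}$ is the indicator of $\{\ell=0\}$.

From now on $Q\to\infty$, while the parameters $k,\delta,m,a,r,w,L,\lambda$ stay fixed. Implied constants may depend on these parameters, but not on $Q$ or on the number $T$ of layers.

For $t=0,\dots,T+1$, choose a basis $\{P_t(u):u\in\{0,1\}^m\}$ of $V^*$. Extend it multilinearly:
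$$P_t(z)=\sum_{u\in\{0,1\}^m}\ \prod_{i:u_i=1}z_i\prod_{i:u_i=0}(1-z_i)\,P_t(u),\qquad z\in\mathbb F^m.$$
The coefficients sum to one, so $P_t(z)$ is never the zero form.

For $0\le t\le T$, let $\mathcal L_t$ consist of

- the forms $P_t(z)$ and $P_{t+1}(z)$ for $z\in\mathbb F^m$;
- all partial sums, taken in a fixed order, in the expansion of each member of either of these two bases in terms of the other.

Thus $\mathcal L_t$ is given by a list of length $2Q^m+2d^2$. It has the following generation property.

**(G)** Starting from either basis, all of $\mathcal L_t$ is reached in $O(1)$ stages. Each stage adds members of $\mathcal L_t$ that are linear combinations of two members already reached.

Indeed, the partial sums lead from one basis to the other. Also, $P_t(z)$ is a combination of the two forms obtained by replacing one coordinate of $z$ by 0 and by 1.

**Lemma 3.1** *Suppose that $T+1\le Q^a$ and*
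$$2^m>a+4kr(a+m+2).\tag{4}$$
*For large $Q$, the bases can be chosen with the following property. For every $t_0$, the span of any $2kr$ forms from $\bigcup_{t<t_0}\mathcal L_t$ meets the span of any $2kr$ forms from $\bigcup_{t>t_0}\mathcal L_t$ only in zero.*

**Proof.** Choose the bases independently and uniformly. Fix $t_0$ and a linear combination on each side, specified by its coefficients and list positions. The left combination depends on the bases $0,\dots,t_0$, and the right one on the remaining bases. So the two are independent.

The distribution of the right combination is invariant under $GL(V^*)$. Hence the two are equal and nonzero with probability at most $1/(Q^d-1)$. For large $Q$ there are at most $Q^{a+4kr(a+m+2)}$ choices, and the union bound applies. □

In both applications $a$ and $r$ are polynomials in $m$, so (4) holds for large $m$. We fix bases as in the lemma.

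**Definition 3.2** An instance of (1) is *layered* if the additive group $V$ acts on its indices with the following properties.

(i) Each orbit has a layer $t\in\{0,\dots,T\}$ and at most $r$ attached forms from $\mathcal L_t$. Every $x$ annihilated by these forms fixes the orbit pointwise.

(ii) The entry of $C$ and membership in $\mathcal B$ are the same at $(i,j)$ and at $(x\cdot i,x\cdot j)$, unless both $i$ and $j$ lie in layer 0.

**Theorem 3.3** *On a layered instance, let $X$ be computed by an index-free program of order $k$ and depth less than $T/(2k^3\log_2n)$. Then*
$$X_{x\cdot i,\,x\cdot j}=X_{ij}\quad\text{for all }x\in V\text{ and all }i,j\text{ in layer }T.\tag{5}$$

**Proof.** Call an array $A$ *τ-invariant* if $A(x\cdot u)=A(u)$ whenever $x$ fixes every entry of the tuple $u$ whose layer is at most τ. This condition weakens as τ grows. The inputs are 0-invariant, and operation (a) preserves τ-invariance.

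We claim that a reduction of a τ-invariant array $A$ with at most $2k$ indices is $(\tau+2k)$-invariant. Let $u$ have at most $2k-1$ entries, and let $x$ fix those of layer at most $\tau+2k$. Choose $t_0\in\{\tau+1,\dots,\tau+2k\}$ that is not the layer of any entry of $u$.

If $i$ has layer greater than τ, then $A(x\cdot u,x\cdot i)=A(u,i)$.

If $i$ has layer at most τ, Lemma 3.1 provides $x'\in V$ with two properties. It is annihilated by the forms attached to $i$ and to the entries of $u$ below layer $t_0$. It agrees with $x$ on the forms attached to the entries above layer $t_0$. Then $x'\cdot u=x\cdot u$, and $x'$ fixes all entries of $(u,i)$ of layer at most τ. Hence $A(x\cdot u,i)=A(u,i)$.

The lists $(A(u,i))_i$ and $(A(x\cdot u,i))_i$ therefore agree up to a permutation. This proves the claim.

In operation (c), the Cayley–Hamilton theorem lets us assume that the degree is less than $n^{j+1}\le n^k$. All the required powers are obtained in $\lceil k\log_2n\rceil$ stages of matrix multiplication. One multiplication is an entrywise operation with $3j\le2k$ indices, followed by $j\le k/2$ reductions. Thus no operation increases τ by more than $2k^3\log_2n$. So $X$ is τ-invariant for some $\tau<T$, which gives (5). □

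The next lemma will show that the solution does not satisfy (5). Fix $t$. A subset of $V$ is *local* if membership in it is determined by the values of at most four forms from $\mathcal L_t$. An *ε-measure* is a nonnegative function μ on the local sets such that
$$|\mu(E\cup E')-\mu(E)-\mu(E')|\le\varepsilon$$
whenever $E$ and $E'$ are disjoint and determined by the same four forms.

**Lemma 3.4** *Let μ be an ε-measure, $\ell\in\mathcal L_t$ and $P\in\{P_t,P_{t+1}\}$. Then*
$$\mathbb E_z\,\mu\big(\ell\ne0,\ P(z)=0\big)\le O(Q^{-1})\,\mu(\ell\ne0)+O(\varepsilon).$$

**Proof.** For $f,g\in\mathcal L_t$, put $D(f,g)=\mu(\ell\ne0,\ f\ne0,\ g=0)$. If $E\subseteq E_1\cup E_2$ and the same four forms determine all three sets, then $\mu(E)\le\mu(E_1)+\mu(E_2)+3\varepsilon$. Consequently, for forms in $\mathcal L_t$,
$$\begin{aligned}D(f,g)&\le D(f',g)+D(f'',g)+3\varepsilon\quad\text{if }f\in\operatorname{span}\{f',f''\},\\ D(f,g)&\le D(f,f')+D(f',g)+3\varepsilon.\end{aligned}$$
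We must bound $\mathbb E_zD(\ell,P(z))$. By the first inequality and (G), it suffices to bound $\mathbb E_zD(P(u),P(z))$ for each $u\in\{0,1\}^m$. By the second, it suffices to bound $\mathbb E_zD(P(z^{i-1}),P(z^i))$, where
$$z^i=(z_1,\dots,z_i,u_{i+1},\dots,u_m).$$

Fix $z_1,\dots,z_{i-1}$. For each $x$, the value $P(z^i)(x)$ is an affine function of $z_i$. If it is nonzero at $z_i=u_i$, it has at most one root. Hence the $Q$ sets
$$\{\ell\ne0,\ P(z^{i-1})\ne0,\ P(z^i)=0\},\qquad z_i\in\mathbb F,$$
are disjoint. They are all determined by $\ell$ and the two forms $P(z^i)$ with $z_i\in\{0,1\}$. Their μ-values therefore sum to at most $\mu(\ell\ne0)+Q\varepsilon$. Divide by $Q$. □

## 4 The least squares covariance matrix problem

We construct a layered instance whose order $n$ is at most slightly larger than $T^2$. Fix integers $w\ge2$ and $m\ge5$, and set
$$L=(m+1)w^2,\qquad\lambda=mw,\qquad\gamma=Q^{-L(1-1/w)/2},\qquad T=\gamma^{-2\lambda}/Q.\tag{6}$$
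We use Lemma 3.1 with $a=\lambda L$ and $r=(\lambda+2)L+10$. Put
$$\mathcal G_t=\{c\ell:c\in\mathbb F,\ \ell\in\mathcal L_t\}.$$

Let $\Gamma$ be the additive group $(\mathbb F\times\mathbb F^m)^w$. For large $Q$, there is a multiset $Y$ of at most $Q^{1+1/w}$ elements of Γ on which every nontrivial character has mean at most $Q^{-1/2}$ in absolute value. This follows from Hoeffding's inequality and a union bound over the $Q^{(m+1)w}$ characters.

Consider a walk $\omega_1,\dots,\omega_L$ with $\omega_1$ uniform in Γ and independent increments uniform in $Y$. Let $(c_j,z_j)$ be the component of $\omega_j$ numbered $j$ modulo $w$. Let $S_t$ be the set of possible values of the random form $s=\sum_{j=1}^Lc_jP_t(z_j)$, and let $\psi_t=\mathbb E\chi_s$, the mean over the walk. Then
$$|S_t|\le|\Gamma|\,|Y|^{L-1}\le Q^{L(1+2/w)}.$$
Let $\mathcal M_t$ be the set of sums of at most $\lambda+1$ members of $S_t\cup S_{t+1}$ and at most $L+9$ members of $\mathcal G_t$.

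Layer $t$ has two kinds of indices:

- $(t,s,\sigma)$, with $s\in\mathcal M_t$ and $\sigma=\pm1$;
- $(t,g,s,\pi,\sigma)$, with $g\in\mathcal G_t$, $s,s+g\in\mathcal M_t$ and $\pi,\sigma=\pm1$.

The set $\mathcal B$ consists of all pairs of indices of the second kind with the same $(t,g)$ and opposite π. Write $v_{t,s}=\frac12(q_{t,s,+}-q_{t,s,-})$, so that $\|v_{t,s}\|\le1$. The relations are
$$\tfrac12(q_{t,g,s,\pi,+}-q_{t,g,s,\pi,-})=\tfrac12(v_{t,s}+\pi v_{t,s+g}),\tag{7}$$
$$v_{t,s}=v_{t+1,s}\qquad(t<T,\ s\in\mathcal M_t\cap\mathcal M_{t+1}),\tag{8}$$
$$v_{0,s}=q_{0,0,+}\qquad(s\in\mathcal M_0).\tag{9}$$

These relations have an exact feasible solution. Take orthonormal vectors $e,e'$, assign $e'$ to every index with $\pi=-1$, and assign $\sigma e$ to every other index.

Define $C$ by Lemma 2.4 with $X^0=0$ and $K=16n^4$. There are at most $n$ relations, and their coefficients are multiples of 1/4 in [−1, 1]. So $C$ has integer entries of absolute value at most $16n^5\le n^6$. Since $n\ge TQ^m$, every residual at $\overline X$ is at most
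$$\varepsilon:=1/n\le1/(Q^5T).\tag{10}$$

Let $x\in V$ act by replacing σ with $\sigma\chi_s(x)$ and π with $\pi\chi_g(x)$. This action preserves $\mathcal B$ and permutes the relations (7) and (8) up to sign. The relations (9) involve only layer 0. The forms $s$ and $g$ of an index lie in the span of at most $r$ members of $\mathcal L_t$. Hence the instance is layered.

We now analyze the Gram vectors of $\overline X$. Fix $t$. For $g\in\mathcal G_t$, let $U_g$ be the symmetric orthogonal operator that equals $I$ on the span of the vectors $q_{t,g,s,+,\sigma}$ and $-I$ on its orthogonal complement. The prescribed zeros place all vectors $q_{t,g,s,-,\sigma}$ in this complement. By (7),
$$U_gv_{t,s}=v_{t,s+g}+O(\varepsilon)\qquad(s,s+g\in\mathcal M_t).$$
We do not assume that these operators commute.

Every function $f:V\to\mathbb R$ has a unique expansion $f=\sum_s\hat f(s)\chi_s$. Put $\|f\|_1=\sum_s|\hat f(s)|$. Say that $f$ *has room* $j$ if every $s$ in its expansion is a sum of at most $\lambda+1$ members of $S_t\cup S_{t+1}$ and at most $L+9-j$ members of $\mathcal G_t$. For such $f$, define
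$$[f]=[f]_t:=\sum_s\hat f(s)v_{t,s}.$$
Then $\|[f]\|\le\|f\|_1$. If $f$ has room $j$ and $g_1,\dots,g_j\in\mathcal G_t$, then
$$U_{g_j}\cdots U_{g_1}[f]=[\chi_{g_1+\dots+g_j}f]+O(\varepsilon\|f\|_1).\tag{11}$$

**Lemma 4.1** *Let $t'\in\{t,t+1\}$ and $\ell\in\mathcal L_t$. Suppose that $h$ vanishes on $\{\ell=0\}$, has room $L+8$, and satisfies $\|h\|_1=O(1)$. Then*
$$\|[\psi_{t'}h]\|\le O(\gamma)\|[h]\|+O(Q^2\sqrt\varepsilon).$$

**Proof.** We first treat a single step of the walk, for which room 8 suffices. Put $\mu(E)=\|[1_Eh]\|^2$ for local sets $E$.

Let $E,E'$ be disjoint and determined by $\ell_1,\dots,\ell_4$. Fourier expansion on $\mathbb F^4$ gives
$$1_E=\sum_{c\in\mathbb F^4}b_c\,\chi_{c_1\ell_1}\cdots\chi_{c_4\ell_4},\qquad\sum_c|b_c|\le Q^2.$$
Let $M=\sum_cb_cU_{c_1\ell_1}\cdots U_{c_4\ell_4}$. By (11),
$$M[h]=[1_Eh]+O(Q^2\varepsilon),\qquad M^T[1_{E'}h]=[1_E1_{E'}h]+O(Q^4\varepsilon)=O(Q^4\varepsilon).$$
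Thus $\langle[1_Eh],[1_{E'}h]\rangle=O(Q^4\varepsilon)$, and μ is an $O(Q^4\varepsilon)$-measure.

Let $\beta=\mathbb E_{c,z}\chi_{cP_{t'}(z)}=\mathbb E_z1_{\{P_{t'}(z)=0\}}$. Since $h$ is supported on $\{\ell\ne0\}$, Jensen's inequality and Lemma 3.4 give
$$\|[\beta h]\|\le O(Q^{-1/2})\|[h]\|+O(Q^2\sqrt\varepsilon).\tag{12}$$

Now consider the whole walk. Put $g_j=c_jP_{t'}(z_j)$ and
$$R_{t'}=\mathbb E\,U_{g_L}\cdots U_{g_1}.\tag{13}$$
By (11), $R_{t'}[h]=[\psi_{t'}h]+O(\varepsilon)$.

We use three kinds of operators on vector-valued functions on Γ, with the mean square norm. The operator $J$ takes the mean, and we identify constant functions with vectors. The operator $H$ averages over translations by $Y$. The isometry $F_j$ applies $U_{cP_{t'}(z)}$ to the value at ω, where $(c,z)$ is the component of ω numbered $j$ modulo $w$. Then
$$R_{t'}=JF_LHF_{L-1}\cdots HF_1J.$$

Substitute $H=J+N$, where $\|N\|_2\le Q^{-1/2}$ by the choice of $Y$. This writes $R_{t'}$ as a sum over the $2^{L-1}$ partitions of $\{1,\dots,L\}$ into intervals. Each term is the ordered product of the operators
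$$A_{[i,j]}=JF_jNF_{j-1}\cdots NF_iJ$$
over its intervals. Let $p=j-i+1$ be the length of an interval.

*Case 1: $p=1$.* The operator is $\mathbb E_{c,z}U_{cP_{t'}(z)}$, and (11) and (12) apply.

*Case 2: $2\le p\le w$.* Expand each $N$ as $H-J$. Every term is an expectation along a walk with a uniform starting point, whose increments are uniform in $Y$ or in Γ. The walk reads $p$ different components. Conditionally on the increments, the values read are independent and uniform. So all terms are the same operator, and their signs sum to zero. Hence $A_{[i,j]}=0$.

*Case 3: $p>w$.* Here $\|A_{[i,j]}\|_2\le Q^{-(p-1)/2}\le Q^{-p(1-1/w)/2}$.

Each $A_{[i,j]}$ is a linear combination of products of $p$ operators $U_g$, with absolute coefficient sum at most $2^p$. By (11), every intermediate vector in a product is therefore $[h']+O(\varepsilon)$, where $h'$ is a multiple of $h$ with room 8 and $\|h'\|_1=O(1)$. So (12) is available at every occurrence of Case 1.

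In all cases, an interval of length $p$ multiplies the norm by $O(Q^{-p(1-1/w)/2})$, up to an additive $O(Q^2\sqrt\varepsilon)$. The lengths sum to $L$, which proves the lemma. □

**Proposition 4.2** *For every $g\in\mathcal G_T$, we have $\langle v_{T,0},v_{T,g}\rangle\ge1-o(1)$.*

**Proof.** Fix $t$, and let $f$ be a product of λ factors from $\{\psi_t,\psi_{t+1}\}$. For $g=c\ell\in\mathcal G_t$, the function $1-\chi_g$ vanishes on $\{\ell=0\}$. Apply Lemma 4.1 once for each factor. By (6) and (10),
$$\|[(1-\chi_g)f]\|^2=O(\gamma^{2\lambda}+Q^4\varepsilon)=O\big(1/(QT)\big).\tag{14}$$
Put $v=[f]$. By (11), the same bound holds for $\|v-U_gv\|^2$. By the triangle inequality, it also holds for $\|v-Uv\|^2$ when $U$ is any of the products in (13). These products are orthogonal, so
$$\|v\|^2\ge\|R_{t'}v\|^2\ge2\langle v,R_{t'}v\rangle-\|v\|^2=\|v\|^2-\mathbb E\|v-Uv\|^2.$$
Using this for $t'=t$ and $t'=t+1$, we obtain
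$$\|[\psi_{t+1}f]\|^2\ge\|[\psi_tf]\|^2-O\big(1/(QT)\big).$$

Replace the $\lambda+1$ factors of $\psi_t^{\lambda+1}$ one at a time, and then use (8). This gives
$$\|[\psi_{t+1}^{\lambda+1}]_{t+1}\|^2\ge\|[\psi_t^{\lambda+1}]_t\|^2-O\big(1/(QT)\big).$$
By (9), $\|[\psi_0^{\lambda+1}]_0\|\ge1-\varepsilon$. Summing over $t$ yields $\|[\psi_T^{\lambda+1}]_T\|\ge1-O(1/Q)$.

In layer $T$, deleting a factor $\psi_T$ lowers the norm by at most $O(\varepsilon)$, because $R_T$ is a contraction. Delete one factor and use (14) to get
$$\|[\tfrac12(1+\chi_g)\psi_T^\lambda]\|\ge1-o(1).$$
Deleting the other factors gives $\|\frac12(v_{T,0}+v_{T,g})\|\ge1-o(1)$. Both vectors have norm at most one, so the claim follows. □

**Theorem 4.3** *Let $k\ge2$ and $0<\delta<1/2$. For infinitely many $n$, there is an instance of (1) with integer entries $|C_{ij}|\le n^6$ and the following property. Every matrix $X$ computed by an index-free program of order $k$ and depth at most $n^{1/2-\delta}$ satisfies*
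$$\max_{i,j}|X_{ij}-\overline X_{ij}|\ge1-\delta.\tag{15}$$

**Proof.** For large $Q$ we have $|\mathcal G_t|\le Q^{m+2}$. Counting the indices gives
$$\log_Qn\le\lambda L+(\lambda+1)L(1+2/w)+(m+2)(L+10)+1.$$
The right side is $2\lambda L(1+O(1/w))$, while $\log_QT=\lambda L(1-O(1/w))$. In these two estimates the constants are absolute. Choose $w$ so that $T\ge n^{(1-\delta)/2}$, then $m$ so that (4) holds, and finally $Q$ large. Theorem 3.3 then applies to $X$.

Take a nonzero $g\in\mathcal G_T$ and $x$ with $\chi_g(x)=-1$. By (5),
$$\tfrac14\sum_{\sigma,\sigma'}\sigma\sigma'X_{(T,0,\sigma),(T,g,\sigma')}=0.$$
For $\overline X$, the same expression equals $\langle v_{T,0},v_{T,g}\rangle\ge1-o(1)$. One of the four entries therefore has error at least $1-o(1)$. □

## 5 The nearest correlation matrix problem

We now take $\mathcal B=\emptyset$. The order may be any fixed power of $T$, but $\kappa(C)$ must be at most slightly larger than $T^2$. Set
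$$\lambda=m^2,\qquad T=Q^{\lambda-1},$$
and use Lemma 3.1 with $a=\lambda$ and $r=\lambda+10$. We first describe a linear system in nonnegative unknowns and then encode it in (1).

A *view* is a quadruple $\alpha=(t,z,p,J)$, where
$$0\le t\le T,\quad z=(z_0,\dots,z_\lambda)\in(\mathbb F^m)^{\lambda+1},\quad p\in\{t,t+1,*\}^{\lambda+1},\quad J\subseteq\mathcal L_t,\ |J|\le8.$$
Slot $i$ is *empty* if $p_i=*$, and otherwise holds the form $P_{p_i}(z_i)$. Let $N_\alpha$ be the common kernel of the forms in the slots and in $J$. The cosets of $N_\alpha$ are the *cells* of α. There is one unknown $\xi(\alpha,D)\in[0,1]$ for each cell $D$.

A *link* is a triple $(\alpha,\alpha',\ell)$ of one of the following four kinds. In each case $N_{\alpha'}=N_\alpha\cap\ker\ell$, and in the last three $\ell=0$.

(L1) The view $\alpha'$ is obtained by adding $\ell\in\mathcal L_t$ to $J$.

(L2) We have $\alpha=(t,z,p,J\cup\{P_{t'}(z_i)\})$ with $p_i=*$ and $t'\in\{t,t+1\}$, and $\alpha'=(t,z,p',J)$, where $p'$ is $p$ with its $i$th entry changed to $t'$.

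(L3) The two views differ only in $z_i$, for one empty slot $i$.

(L4) We have $\alpha=(t,z,p,\emptyset)$ and $\alpha'=(t+1,z,p,\emptyset)$, where $p=(t+1,\dots,t+1)$.

The equations are
$$\xi(\alpha,D)=\sum_{D'\subseteq D}\xi(\alpha',D')\quad\text{for each link and each cell }D\text{ of }\alpha,\tag{16}$$
$$\xi(\alpha,N_\alpha)=1\quad\text{for each }\alpha=(0,z,(0,\dots,0),\emptyset).\tag{17}$$
Each pair $(t,z)$ has $O(Q^{8m})$ views, and each view lies in $O(Q^m)$ links.

For given ξ, let $\varepsilon_{t,z}$ be the Euclidean norm of the violations of all equations involving a view that begins with $(t,z)$. Put $e_t=Q^8\,\mathbb E_z\varepsilon_{t,z}$.

**Lemma 5.1** *If $\sum_{t=0}^Te_t=o(1)$, then some view α with $t=T$ has two cells $D_0,D_1$ such that $\xi(\alpha,D_0)-\xi(\alpha,D_1)\ge1-o(1)$.*

**Proof.** For each local set $E$, choose a set $J$ of at most four forms that determines it, with $J=\emptyset$ for $E=V$. Let $\mu_{t,z,p}(E)$ be the sum of $\xi((t,z,p,J),D)$ over the cells $D\subseteq E\cap N_{(t,z,p,\emptyset)}$.

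Any two choices of $J$ can be compared through their union by (L1). At most $Q^8$ cells are involved, so the value changes by $O(Q^8\varepsilon_{t,z})$. Hence $\mu_{t,z,p}$ is an $O(Q^8\varepsilon_{t,z})$-measure.

Let $p^-$ be obtained from $p$ by emptying a filled slot $i$. For $E=V$ or $E=\{\ell\ne0\}$, (L2) gives
$$\mu_{t,z,p}(E)=\mu_{t,z,p^-}\big(E\cap\{P_{p_i}(z_i)=0\}\big)+O(Q^8\varepsilon_{t,z}).\tag{18}$$
By (L3), we may replace $z_i$ in the subscript on the right by an independent copy, at an average cost of $O(e_t)$. The measure is then independent of the point $z_i$ in its argument, and Lemma 3.4 yields
$$\mathbb E_z\mu_{t,z,p}(\ell\ne0)\le O(Q^{-1})\,\mathbb E_z\mu_{t,z,p^-}(\ell\ne0)+O(e_t).$$
Here $\ell\in\mathcal L_t$ may depend on any $z_j$ with $j\ne i$.

Suppose that slot $j$ is the only empty slot of $p$. Empty the other λ slots in turn, and use $\mu_{t,z,p'}(V)\le1$ for every pattern $p'$. This gives
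$$\mathbb E_z\mu_{t,z,p}\big(P_{t+1}(z_j)\ne0\big)=O(Q^{-\lambda}+e_t).\tag{19}$$

By (18), emptying a slot lowers $\mathbb E_z\mu_{t,z,p}(V)$ by at most $O(e_t)$. By (18) and (19), filling the only empty slot with $t+1$ lowers it by at most $O(Q^{-\lambda}+e_t)$. Change the slots from $t$ to $t+1$ one at a time in this way, and then pass to the next layer by (L4). Starting from (17), we find
$$\mathbb E_z\mu_{T,z,(T,\dots,T)}(V)\ge1-O\Big(TQ^{-\lambda}+\sum_te_t\Big)=1-o(1).$$

Now empty the slots $1,\dots,\lambda$ and apply (L2) to slot 0. For $\alpha=(T,z,(*,\dots,*),\{P_T(z_0)\})$, this gives $\mathbb E_z\xi(\alpha,N_\alpha)\ge1-o(1)$. This view has $Q$ cells, whose values sum to at most $1+\varepsilon_{T,z}$ by (L1). The conclusion follows for some $z$. □

To encode the system, give each unknown $f=(\alpha,D)$ two indices $f^+,f^-$. Put
$$u_f=\tfrac12(q_{f^+}+q_{f^-}),\qquad\bar u_f=\tfrac12(q_{f^+}-q_{f^-}),\qquad\xi(f)=\|u_f\|^2=\tfrac12\big(1+\overline X_{f^+f^-}\big).$$
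Then $\|\bar u_f\|^2=1-\xi(f)$. For each equation (16), each $c\in\mathbb F$ and each $\sigma=\pm1$, add an index $i$ with the relation
$$q_i=\bar u_{(\alpha,D)}+\sigma\sum_{D'\subseteq D}\chi_{c\ell}(D')\,u_{(\alpha',D')}.\tag{20}$$
This makes sense because $\ell$ is constant on each $D'$. For each equation (17), add the relation $\bar u_{(\alpha,N_\alpha)}=0$.

Take orthonormal vectors $b_f,b'_f$, two for each unknown. Define the Gram matrix $X^0$ by $q_{f^\pm}=\pm b'_f$ and (20). Define $X^1$ in the same way, except that $q_{f^\pm}=b_f$ when the cell of $f$ contains 0. In both cases exactly one term on the right of (20) is nonzero, so all vectors have unit length. The vectors of $X^1$ satisfy all the relations. Define $C$ by Lemma 2.4 with
$$K=4T^2Q^{10m+22}.$$

**Proposition 5.2** *This instance is layered, has order $Q^{O(1)}$, and has absolute row sums $O(T^2Q^{11m+24})$. Every matrix satisfying (5) differs from $\overline X$ by at least $1-o(1)$ in some entry.*

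**Proof.** Let $x\in V$ translate each cell and replace σ with $\sigma\chi_{c\ell}(x)$. This action preserves $X^0$ and permutes the relations (20). Give each index the layer $t$ of its view α. Attach to it the forms of α, together with $\ell$ for a link of kind (L1). The remaining relations involve only layer 0, so the instance is layered. Its order is clearly $Q^{O(1)}$.

Every column of $B$, and every row of $X^0$ or $X^1$, has $O(Q^{m+1})$ nonzero entries. Every row of $B$ has $O(Q)$ nonzero entries. All these entries lie in [−1, 1], which gives the bound on the row sums.

For each $(t,z)$, only $O(Q^{9m+1})$ indices have different vectors in $X^0$ and $X^1$. So $\|X^1-X^0\|^2$ is $O(Q^{10m+2})$ times the number of pairs $(t,z)$.

Different cells $D'\subseteq D$ have different values of $\ell$. Hence the mean over $c$ and σ of the squared norm of the right side of (20) is
$$1-\xi(\alpha,D)+\sum_{D'\subseteq D}\xi(\alpha',D').$$
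The left side of (20) has norm one, and the right side has norm at most $Q+1$. The violation of (16) is therefore at most $Q+2$ times the mean residual of its relations. The violation of (17) is at most the corresponding residual.

Each equation contributes to at most two of the numbers $\varepsilon_{t,z}$. Lemma 2.4 thus gives $\mathbb E_{t,z}\varepsilon_{t,z}^2=O(Q^{10m+4}/K)$. By the Cauchy–Schwarz inequality,
$$\sum_te_t=O\big(TQ^{5m+10}/\sqrt K\big)=O(1/Q).$$
Lemma 5.1 now provides two entries of $\overline X$ in layer $T$ that differ by at least $2-o(1)$. A translation maps one position to the other, so a matrix satisfying (5) has equal entries there. □

It remains to bring the entries of $C$ into [−1, 1].

**Lemma 5.3** *Let $\mathcal B=\emptyset$, and let ρ be the largest absolute row sum of $C$. There is a symmetric orthogonal matrix $W$ of order $O(\rho^2)$, with zero diagonal, such that*
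$$\widehat C=I+(2C+\rho I)\otimes W$$
*has unit diagonal and entries in [−1, 1]. Its nearest correlation matrix is $\overline X\otimes(I+W)$, and $\kappa(\widehat C)\le6\rho$.*

**Proof.** Let $M$ be the least power of four with $M\ge9\rho^2$. Let $H$ be the symmetric Sylvester–Hadamard matrix of order $M$, and take
$$W=M^{-1/2}\begin{bmatrix}0&H\\H&0\end{bmatrix}.$$
The assertions about the entries follow.

Put $A=C+\operatorname{Diag}\bar y$. We saw in the proof of Proposition 2.3 that $\bar y\le0$. The diagonal of the identity $\overline XA=\overline X^2$ gives $\bar y_i\ge-(\overline XC)_{ii}\ge-\rho$.

Add the diagonal matrix $(2\operatorname{Diag}\bar y-(\rho+1)I)\otimes I$ to $\widehat C$. The result is
$$2A\otimes\frac{I+W}2+2(\operatorname{Diag}\bar y-C-\rho I)\otimes\frac{I-W}2.$$
The matrices $(I\pm W)/2$ are complementary orthogonal projectors, and the second summand is negative semidefinite. So the projection of the sum is $\overline X\otimes(I+W)$. This matrix has unit diagonal and is therefore optimal. The displayed sum has spectral norm at most $6\rho$. □

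**Theorem 5.4** *Let $k\ge2$ and $0<\delta<1/2$. There is $c>0$ such that, for infinitely many $n$, some instance of (1) with $\mathcal B=\emptyset$ and $|C_{ij}|\le1$ has the following property. Every matrix $X$ computed by an index-free program of order $k$ and depth at most*
$$\max\{n^c,\ \kappa(C)^{1/2-\delta}\}$$
*satisfies (15).*

**Proof.** Apply Lemma 5.3 to the instance of Proposition 5.2. The new instance is layered, with $V$ acting on the first tensor factor. Its solution contains the old one as a principal submatrix on an invariant set of indices. So the last assertion of Proposition 5.2 holds for the new instance too.

Its order is $n=Q^{O(1)}$, and for large $Q$,
$$\kappa(\widehat C)\le T^2Q^{11m+25},\qquad T=Q^{m^2-1}.$$
Choose $m$ so that (4) holds and $11m+25<4\delta(m^2-1)$. For small $c>0$ and large $Q$, both $n^c$ and $\kappa(\widehat C)^{1/2-\delta}$ are then less than $T/(2k^3\log_2n)$. Theorem 3.3 completes the proof. □

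Proposition 2.2 and the two theorems, with $k=4$, give the following statement about a specific algorithm.

**Corollary 5.5** *Run the smoothing Newton method of [10] as in Proposition 2.2, with any admissible parameters. To reach entrywise error below $1-\delta$, it needs $\Omega(n^{1/2-\delta})$ iterations on the instances of Theorem 4.3, and $\Omega(\max\{n^c,\kappa(C)^{1/2-\delta}\})$ iterations on those of Theorem 5.4.*

On the latter instances the method is quadratically convergent [10, Theorem 4.4]. The corollary bounds from below the time that passes before this rate takes effect.

## 6 Conclusions

We determined two worst-case iteration exponents for index-free methods. The exponent is 1/2 in the order $n$ for problem (1) with polynomially bounded data. Up to logarithmic factors, it is 1/2 in $\kappa(C)$ for the nearest correlation matrix problem, even with entries in [−1, 1]. Within this class, no smoothing function, line search, preconditioner or bounded number of corrector steps improves either exponent.

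The hard instances are very large and highly symmetric, so they do not conflict with the experiments in [10]. They show that an explanation of those experiments in exact arithmetic must use more than strict feasibility, nondegeneracy and bounded entries. We have not determined the exact exponent in $n$ when $\mathcal B=\emptyset$ or when the entries lie in [−1, 1]. Our bounds do not cover rounding errors, or methods that use randomness or an ordering of the variables.
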